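# THE COMPLEXITY OF MINIMIZING FUNCTIONS THAT ARE CONVEX ALONG UNKNOWN ARCS OF BOUNDED CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a function of $n\ge2$ variables that is convex along arcs unknown to the algorithm, with a curvature bound $\beta$. The class includes convex functions composed with an unknown change of coordinates having suitably bounded derivatives. For smooth functions it is locally equivalent to bounding the negative curvature by a multiple of the gradient norm. Suppose that the initial level set lies in a ball of radius $R$ and that the function is $L$-Lipschitz on the concentric ball of radius $2R$. We give a deterministic algorithm which, knowing $\beta$ and $R$ and only comparing function values, reaches accuracy $\varepsilon LR$ with $(1+\beta R)^2(n\Lambda)^{O(\log\Lambda)}$ evaluations and real arithmetic operations, where $\Lambda=2+\log((1+\beta R)/\varepsilon)/\log n$. We also prove that no bound polynomial in $n$ and $\log(1/\varepsilon)$ is possible, even for randomized methods that use derivatives of all orders. For $\beta R=1$ and $2^{-n}\le\varepsilon\le n^{-C}$, with $C$ an absolute constant, the evaluation complexity is $n^{\Theta(\log\Lambda)}$.

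**Key words.** unconstrained optimization, negative curvature, nonmonotone stabilization, hidden convexity, ellipsoid method, evaluation complexity

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction.

This work concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,$$

when the level sets of $f$ may be both curved and arbitrarily thin. The gradient and the Hessian, when they exist, are denoted by $g(x)$ and $H(x)$.

Our starting point is the curvilinear stabilization method of Lucidi, Rochetich, and Roma [11], which contains two relevant ideas. The first, inherited from [8], is to accept steps without testing $f$ as long as their lengths obey a decreasing sequence of bounds. It is motivated by experience with highly nonlinear and ill-conditioned problems.

The second idea is that negative curvature needs careful treatment only where the gradient is small. In particular, condition (1.4) of [11] holds without any direction of negative curvature if $g(x_k)\to0$ forces the negative part of $\lambda_{\min}(H(x_k))$ to vanish. The simplest quantitative form of this property is

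$$\lambda_{\min}(H(x))\ge-b\,\|g(x)\|.\tag{1.1}$$

This inequality allows arbitrarily large negative curvature on the walls of a valley. By [11], such curvature is no obstacle to convergence to second order points. We ask whether it is an obstacle to efficiency.

The benchmark is convex minimization. A convex function can be minimized to relative accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ subgradients, or with a number of function values polynomial in $n$ and $\log(1/\varepsilon)$, whatever its conditioning [9, 12]. We shall see that (1.1) amounts locally to convexity along slightly bent arcs, a property which also makes sense without derivatives. It holds for $f=F\circ\Phi$, where $F$ is any convex function and $\Phi$ is a change of coordinates with suitably bounded derivatives. The question is therefore how much of the complexity theory of convex minimization survives when the algorithm does not know which curves play the role of straight lines.

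Convexity along arcs is classical [1], and several special cases have a complexity theory. For $F\circ\Phi$ with $\Phi$ unknown, Fatkhullin, He, and Hu [6] analyze gradient and subgradient methods, including stochastic ones. For general convex $F$ their bounds are polynomial in $1/\varepsilon$. The same is true of the subgradient method for geodesically convex functions [15].

When the metric is known, Rusciano [13] obtains a query bound logarithmic in $1/\varepsilon$ on Hadamard manifolds, without an efficient implementation. Criscitiello, Martínez-Rubio, and Boumal [4] give an ellipsoid-type method for constant curvature and ask for a polynomial method in general.

Other fast rates rely on additional structure. Examples are fourth order growth [5] and the smoothness conditions of [14], whose Hessian approximation errors are closely related to (1.1). Methods for approximately convex functions [2] need $f$ to be within about $1/n$ times the target accuracy of a convex function, which fails here. We know of no earlier bound subpolynomial in $1/\varepsilon$ for an arbitrary convex function in unknown coordinates.

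In section 2 we define the class and state the upper bound. Assume a known curvature bound $\beta$, an initial level set of known radius $R$, and Lipschitz continuity near that set. For bounded $\beta R$, the total work is then at most

$$\big(n\log(1/\varepsilon)\big)^{O(\log\log(1/\varepsilon))}$$

as $\varepsilon\to0$. No smoothness, growth condition, or bound on a condition number is needed.

In section 3 we describe the local step. A trial point is judged only after a nested sequence of much shorter corrections has been applied to it. This is in the spirit of [8, 11] and of the ravine method of Gelfand and Tsetlin [7]. At each scale we use the shallow cuts and pyramids of Yudin and Nemirovsky (see [12] and [9, sections 3.3 and 4.3]). The new point is that the corrected values satisfy an exact comparison inequality, although $f$ is not convex.

In section 4 we show that the nesting cannot be avoided. The lower bound holds for randomized methods with derivatives of all orders, and for coordinates close to the identity in the $C^2$ sense. In particular, for $\beta R=1$ and $\varepsilon=2^{-n}$ the complexity is $n^{\Theta(\log n)}$, whereas $O(n^2)$ queries suffice for convex functions. The longer proofs are collected in the appendix.

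## 2. Globalization algorithm.

Norms are Euclidean unless otherwise indicated, $B(a,\rho)$ is a closed ball, and $C$ denotes an absolute constant that may change from line to line. Given $x_0$ and $R>0$, set $X=B(x_0,2R)$. We use two conditions.

**CONDITION 1.** There is $\beta\ge0$ such that, for all $y,w\in X$ and $t\in[0,1]$, some $z\in\mathbb R^n$ satisfies

$$\|z-(1-t)y-tw\|\le\beta\,t(1-t)\|y-w\|^2,\qquad f(z)\le(1-t)f(y)+tf(w).$$

**CONDITION 2.** The level set $\Omega_0=\{x: f(x)\le f(x_0)\}$ is contained in $B(x_0,R)$, and $f$ is $L$-Lipschitz on $X$.

For $\beta=0$, Condition 1 is convexity on $X$. The algorithm has no access to the point $z$. Under Condition 2 the minimum $f_*$ is attained, and we call $x$ an *$\varepsilon$-solution* if $f(x)-f_*\le\varepsilon LR$.

**Proposition 2.1.** *Condition 1 holds in each of the following cases.*

(a) *$f=F\circ\Phi$, where $F$ is convex and $\Phi$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with $\|\Phi'\|\le B_1$ and $\|(\Phi^{-1})''\|\le B_2$. Here $\beta=B_1^2B_2/2$.*

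(b) *$f$ is geodesically convex for a smooth metric $G$ on $\mathbb R^n$ with $I\preceq G\preceq\kappa^2I$, whose Christoffel bilinear map has norm at most $\Gamma$. Here $\beta=\Gamma\kappa^2/2$.*

(c) *$f\in C^2(\mathbb R^n)$ satisfies (1.1) on $B(x_0,3R)$, with $0\le b\le1/(8R)$. Here $\beta=2b$.*

*Conversely, if $f\in C^2$ satisfies Condition 1, then (1.1) holds in the interior of $X$ with $b=2\beta$.*

*Proof.* Let $\rho=\|y-w\|$. A curve $\zeta$ with $\zeta(0)=y$, $\zeta(1)=w$, and $\|\zeta''\|\le A$ satisfies

$$\|\zeta(t)-(1-t)y-tw\|\le \tfrac12At(1-t),\qquad\|\zeta'(t)-(w-y)\|\le \tfrac12A.\tag{2.1}$$

For (a), take $\zeta(t)=\Phi^{-1}((1-t)\Phi(y)+t\Phi(w))$ and $A=B_1^2B_2\rho^2$. For (b), take a minimizing geodesic. Its Euclidean speed is at most $\kappa\rho$, so $A=\Gamma\kappa^2\rho^2$. In both cases $f\circ\zeta$ is convex.

For (c), let $A=4b\rho^2$ and $\nu>0$. Note that $A\le2\rho$, since $\rho\le4R$. The boundary value problem

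$$\zeta''=A\,\frac{g(\zeta)}{\max\{\|g(\zeta)\|,\nu\}},\qquad\zeta(0)=y,\quad\zeta(1)=w,$$

has a bounded continuous right-hand side, so it has a solution by Schauder's theorem. By (2.1), the curve stays in $B(x_0,3R)$ and $\|\zeta'\|\le2\rho$. Hence

$$(f\circ\zeta)''\ge-A\|g\|+\frac{A\|g\|^2}{\max\{\|g\|,\nu\}}\ge-A\nu .$$

Thus $f(\zeta(t))\le(1-t)f(y)+tf(w)+A\nu/8$. Take for $z$ a limit point of $\zeta(t)$ as $\nu\to0$.

For the converse, apply Condition 1 to $x\pm hu$, with $\|u\|=1$ and $t=1/2$. Then $\|z-x\|\le\beta h^2$, and Taylor expansion gives $-\beta h^2\|g(x)\|\le\frac12h^2u^TH(x)u+o(h^2)$. ∎

For example, $(1-x_1)^2+\kappa(x_2-x_1^2)^2$ and $|1-x_1|+\kappa|x_2-x_1^2|$ satisfy Condition 1 with $\beta=1$ for every $\kappa>0$. It suffices to interpolate $x_1$ and $x_2-x_1^2$ linearly.

For $\varepsilon\in(0,1)$, the algorithm uses the constants

$$\tau=\frac1{8n^{3/2}},\qquad\gamma=\frac{\tau^3}{12},\qquad\theta=\frac\gamma3,\qquad r=\frac{\gamma R}{36n(1+\beta R)},$$

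$$\Lambda=2+\frac{\ln((1+\beta R)/\varepsilon)}{\ln n},\qquad d=\lceil\log_2\Lambda\rceil+2,$$

and the step bounds $\Delta_i=r\theta^{2^i}$, $i=0,\dots,d$. Since $\Delta_{i+1}=\Delta_i^2/r$, we have

$$3\Delta_{i+1}\le\gamma\Delta_i,\qquad36n\beta\Delta_i^2\le\gamma\Delta_{i+1}.\tag{2.2}$$

The second inequality says that the bending at one scale is small compared with the next scale. The procedure $\mathrm{LOCAL}(a,i)$, defined in section 3, approximately minimizes $f$ on $B(a,\Delta_i)$.

**NESTED STABILIZATION ALGORITHM (NS).**

**Data:** $x_0$, $R$, $\beta$, $\varepsilon$.

**Step 1:** *Initialization.* Set $k=0$, $t_*=\Delta_0/(4R(1+\beta R))$, and $K=\lceil t_*^{-1}\ln(2/\varepsilon)\rceil$.

**Step 2:** *Local step.* Compute $y_k=\mathrm{LOCAL}(x_k,0)$.

**Step 3:** *Control.* Set $x_{k+1}=y_k$ if $f(y_k)<f(x_k)$, and $x_{k+1}=x_k$ otherwise. Increase $k$ by one. If $k=K$, stop; otherwise go to Step 2.

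*Remark* 2.1. Repeated minimization over small balls is a standard outer scheme; see, for example, [3]. The difficulty is to implement it on a ball whose radius does not depend on $\varepsilon$. Only the points $x_k$ are tested for descent. The points visited inside LOCAL may lie far above the level $f(x_0)$.

**Theorem 2.2.** *Under Conditions 1 and 2, Algorithm NS returns an $\varepsilon$-solution $x_K$. It accesses $f$ only by comparing function values. The number of evaluations and the number of real arithmetic operations, square roots included, are at most*

$$(1+\beta R)^2\,(n\Lambda)^{C\log\Lambda}.$$

For fixed $n$ and $\beta R$ this bound is $\exp(O((\log\log(1/\varepsilon))^2))$. The algorithm does not need $L$. If an absolute accuracy is prescribed, $L$ enters the bound only through the logarithm in $\Lambda$.

## 3. Computation of the local step.

On a ball of radius $\Delta_i$, the arcs of Condition 1 deviate from their chords by $O(\beta\Delta_i^2)$. An ellipsoid method applied directly to $f$ becomes unreliable once the ellipsoid is that thin in one direction, even if it is still long in others.

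We therefore compare corrected values. Within $\mathrm{LOCAL}(a,i)$, to *probe* a point $x$ means to compute

$$Y(x)=\mathrm{LOCAL}(x,i+1),\qquad\varphi(x)=f(Y(x)).$$

Every point within $\Delta_{i+1}$ of a minimizer then has an almost optimal value of $\varphi$. The target becomes a ball that is large compared with the bending.

**PROCEDURE LOCAL$(a,i)$.**

**Step 1:** *Initialization.* If $i=d$, return $a$. Otherwise probe $a$, and set

$$E=B(a,2\Delta_i),\qquad j=0,\qquad J_i=\lfloor16n^2\ln(4\Delta_i/\Delta_{i+1})\rfloor+1.$$

**Step 2:** *First apex.* Write $E=\{c+Au:\|u\|\le1\}$. In Steps 2–4, points are described by their coordinates $u$. Probe the $2n$ points $\pm e_k/(4n)$, and let $u$ be one with the largest value of $\varphi$.

**Step 3:** *Pyramid.* If $\|u\|\le\tau$, go to Step 5. Otherwise set $v=u/\|u\|$, choose an orthonormal basis $v_1,\dots,v_{n-1}$ of $v^\perp$, and probe

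$$(1-\tau^2)u\pm\tau\|u\|v_k,\qquad k=1,\dots,n-1.\tag{3.1}$$

If one of these has a larger value of $\varphi$ than $u$, take it as the new $u$ and repeat Step 3.

**Step 4:** *Cut.* With $\sigma=1/(2n)$, replace $E$ by

$$\{c+Aq:\ \|q\|^2+\sigma(v^Tq+1)(v^Tq-\sigma)\le1\}.\tag{3.2}$$

Increase $j$ by one. If $j<J_i$, go to Step 2.

**Step 5:** *Output.* Return $Y(x)$ for a point $x$ with the smallest value of $\varphi$ among all those probed in this call.

**Safeguard.** If a point $x$ about to be probed in Step 2 or 3 has $\|x-a\|>\Delta_i+\Delta_{i+1}$, do not probe it. Set $v=A^T(x-a)/\|A^T(x-a)\|$ and go to Step 4.

Define $\varepsilon_i=L\Delta_d(4\gamma)^{i-d}$, so that $\varepsilon_{i+1}=4\gamma\varepsilon_i$.

**Theorem 3.1.** *Suppose that Condition 1 holds, that $f$ is $L$-Lipschitz on $X$, and that $B(a,4\Delta_i)\subseteq X$. Let $y=\mathrm{LOCAL}(a,i)$. Then*

(i) *$\|y-a\|\le(1+\gamma)\Delta_i$;*

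(ii) *$f(y)\le\min_{B(a,\Delta_i)}f+\varepsilon_i$;*

(iii) *the call uses at most $(C2^dn^7)^d$ evaluations, and at most $n^2$ times that number of arithmetic operations.*

*Remark* 3.1. From one level to the next the radius is squared, in units of $r$, while the tolerated error shrinks only by a factor polynomial in $n$. This is why a depth of $\log_2\Lambda+O(1)$ suffices. It is also essential that the factor in (i) is close to one. A factor such as 2 would invalidate Lemma A.3.

## 4. Lower complexity bounds.

We now consider arbitrary measurable, possibly randomized, methods. A method chooses points of $\mathbb R^n$ adaptively and receives at each of them the value of $f$ and all its derivatives. Its computations are free, and its output counts as one of its queries.

**Theorem 4.1.** *There is an absolute constant $C_0\ge4$ with the following property. Let $S\ge1$ and $n\ge2S$ be integers, and let $0<\varepsilon\le n^{-C_0S2^S}$. For every method that makes fewer than $\lfloor n/S\rfloor^S$ queries there is a function $f=F\circ\Phi$ such that*

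(a) *$F$ is convex and $C^\infty$, and $\Phi$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ with $\|\Phi'-I\|\le10^{-2}$ and $\|\Phi''\|\le10^{-2}$;*

(b) *Condition 2 holds with $x_0=0$ and $R=L=1$;*

(c) *with probability at least $1/2$, no query is an $\varepsilon$-solution.*

By Proposition 2.1 these functions satisfy Condition 1 with $\beta=10^{-2}$, and (1.1) on all of $\mathbb R^n$ with $b=1/50$. Fixing a large $S$ and letting $n$ grow shows that no bound polynomial in $n$ and $\log(1/\varepsilon)$ can hold for them.

In the construction the variables form $S$ blocks of increasing weight. A block influences the answers only after all heavier blocks have been placed accurately. Learning it requires about $n/S$ separate moves, and each move displaces the correct position of every heavier block. The costs of the blocks therefore multiply.

Let $\mathcal N(n,\varepsilon)$ be the least number of queries with which some method finds an $\varepsilon$-solution, with probability greater than $1/2$, for every $f\in C^\infty$ satisfying Conditions 1 and 2 with $x_0=0$ and $\beta=R=L=1$.

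**Corollary 4.2.** *There are absolute constants $c,C>0$ such that, for $2^{-n}\le\varepsilon\le n^{-2C_0}$,*

$$n^{c\log\Lambda}\le\mathcal N(n,\varepsilon)\le n^{C\log\Lambda},\qquad\Lambda=2+\frac{\ln(2/\varepsilon)}{\ln n}.$$

*Proof.* Put $\Lambda_0=\ln(1/\varepsilon)/\ln n$. Then $2C_0\le\Lambda_0\le n$ and $\Lambda\le\Lambda_0+3$, so the upper bound follows from Theorem 2.2.

Let $S\ge1$ be the largest integer with $C_0S2^S\le\Lambda_0$. Then $S$ is at least a constant multiple of $\log\Lambda$. Moreover $S^2\le n/4$, so $\lfloor n/S\rfloor\ge\sqrt n$. Theorem 4.1 gives $\mathcal N(n,\varepsilon)\ge n^{S/2}$. ∎

In this range, derivatives and randomization can improve on deterministic comparisons only by a constant factor in the exponent.

## 5. Conclusions.

Under Conditions 1 and 2 with $\beta R$ bounded, global minimization takes quasi-polynomial work in $n$ and $\log(1/\varepsilon)$, however thin or nonsmooth the valleys are. On the other hand, a small unknown bending of the coordinates already rules out polynomial complexity. Negative curvature dominated by the gradient, harmless for the convergence theory of [11], thus has a cost, which Corollary 4.2 determines up to a constant in the exponent.

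Algorithm NS is a complexity result and not a method for large scale computation. It stores ellipsoids, has large polynomial factors, and is analyzed in exact arithmetic. We have not determined the complexity for fixed $n$ as $\varepsilon\to0$, nor the best dependence on $\beta R$. The lower bound uses functions with very large Hessians, and coordinates whose higher derivatives are not uniformly bounded. It also needs the geometry to be unknown, so it does not answer the question of [4].

## Appendix.

We first prove three lemmas used for the upper bound, then Theorems 3.1 and 2.2, and finally Theorem 4.1.

**Lemma A.1.** *Let Condition 1 hold. Suppose that $y_1,\dots,y_m\in B(a,\rho)$, $B(a,2\rho)\subseteq X$, and $3m\beta\rho\le1$. For any convex weights $\lambda_k$ there is a point $z$ with*

$$\Big\|z-\sum_k\lambda_ky_k\Big\|\le3m\beta\rho^2,\qquad f(z)\le\sum_k\lambda_kf(y_k).$$

*Proof.* We may assume that the weights are positive. Let $\bar y_k$ be the weighted average of $y_1,\dots,y_k$. We construct $z_k$ with $\|z_k-\bar y_k\|\le3k\beta\rho^2$ and with $f(z_k)$ at most the corresponding average of the values.

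Take $z_1=y_1$. Given $z_k$, we have $z_k\in B(a,2\rho)\subseteq X$ and $\|z_k-y_{k+1}\|\le3\rho$. Apply Condition 1 to $z_k$ and $y_{k+1}$ with $t=\lambda_{k+1}/(\lambda_1+\dots+\lambda_{k+1})$. The resulting point $z_{k+1}$ has the required value, and the distance error grows by at most $\frac94\beta\rho^2$. ∎

**Lemma A.2** (shallow cut; cf. [9]). *The set (3.2) is an ellipsoid that contains $\{c+Aq:\|q\|\le1,\ v^Tq\le\sigma\}$. Its volume is at most $e^{-1/(16n)}\operatorname{vol}E$.*

*Proof.* The inclusion holds because $(t+1)(t-\sigma)\le0$ on $[-1,\sigma]$. Write $q=tv+q_\perp$ with $q_\perp\perp v$. Completing the square turns the inequality in (3.2) into

$$\|q_\perp\|^2+(1+\sigma)\Big(t+\frac{\sigma(1-\sigma)}{2(1+\sigma)}\Big)^2\le1+\sigma^2+\frac{\sigma^2(1-\sigma)^2}{4(1+\sigma)}.$$

Since $n\sigma=1/2$ and $\sigma\le1/4$, the squared ratio of the volumes is at most

$$\frac{(1+5\sigma^2/4)^n}{1+\sigma}\le e^{5\sigma/8-7\sigma/8}=e^{-1/(8n)}.\qquad∎$$

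The next lemma is the comparison inequality announced in the introduction.

**Lemma A.3.** *Under the hypotheses of Theorem 3.1, let $i<d$ and assume that (i) and (ii) hold at level $i+1$. Let $w$ minimize $f$ on $B(a,\Delta_i)$, and put $T=B(w,\Delta_{i+1}/2)$. Suppose that every point probed by $\mathrm{LOCAL}(a,i)$ satisfies*

$$\varphi(x)>f(w)+\varepsilon_i.\tag{A.1}$$

*Let $x,x^1,\dots,x^m$, with $1\le m\le2n$, be probed points such that $x=\lambda w'+\sum_k\lambda_kx^k$ is a convex combination with $w'\in T$ and $\lambda\ge4\gamma$. Then $\varphi(x)<\max_k\varphi(x^k)$.*

*Proof.* Put $\eta=\Delta_{i+1}$. By the safeguard, probed points lie in $B(a,\Delta_i+\eta)$. The balls of radius $4\eta$ around them lie in $X$, so (i) and (ii) apply to them at level $i+1$.

The points $w,Y(x^1),\dots,Y(x^m)$ number at most $3n$ and lie in $B(a,2\Delta_i)$. Since $18n\beta\Delta_i\le1$, Lemma A.1 and (2.2) give a point $z$ with

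$$\Big\|z-\lambda w-\sum_k\lambda_kY(x^k)\Big\|\le\gamma\eta,\qquad f(z)\le\lambda f(w)+(1-\lambda)\bar\varphi,$$

where $\bar\varphi=\max_k\varphi(x^k)$. By (i),

$$\|z-x\|\le\gamma\eta+\frac{\lambda\eta}2+(1-\lambda)(1+\gamma)\eta\le\Big(1+2\gamma-\frac\lambda2\Big)\eta\le\eta .$$

Thus $z\in B(x,\eta)$. Now (ii) and (A.1) yield

$$\varphi(x)\le f(z)+\varepsilon_{i+1}<\bar\varphi-\lambda\varepsilon_i+4\gamma\varepsilon_i\le\bar\varphi.\qquad∎$$

**Proof of Theorem 3.1.** We begin with (iii), which includes termination. The points (3.1) have squared norm

$$(1-\tau^2+\tau^4)\|u\|^2\le(1-\tau^2/2)\|u\|^2.$$

Hence all points considered in Steps 2 and 3 have coordinates of norm at most $1/(4n)$, and Step 3 is repeated $O(n^3\log n)$ times per cut.

As $J_i=O(2^in^2\log n)$, a call at level $i<d$ considers at most $C2^in^7$ points. Apart from recursive calls, each point costs $O(n^2)$ operations. So does each orthonormal basis, by a Householder reflection, and each update of $E$. The function is evaluated only at points returned from level $d$. Multiplying over the levels gives (iii).

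We prove (i) and (ii) by downward induction on $i$. For $i=d$ they follow from $y=a$ and the Lipschitz condition. Let $i<d$ and $\eta=\Delta_{i+1}$. By (2.2),

$$\|y-a\|\le\Delta_i+\eta+(1+\gamma)\eta\le(1+\gamma)\Delta_i,$$

which is (i).

Suppose that (ii) fails. By Step 5, (A.1) holds, so Lemma A.3 is available. Initially $T\subseteq E$. We show that, whenever $T\subseteq E$ at Step 2, the procedure reaches Step 4 and the inclusion is preserved. Let $w'=c+Au'$ be any point of $T$, so that $\|u'\|\le1$. There are three ways to leave Steps 2 and 3.

*Case 1: the safeguard acts at $x=c+Au$.* Since $\|w'-a\|<\|x-a\|$, we have $(x-a)^T(w'-x)<0$. Hence $v^Tu'<v^Tu\le1/(4n)<\sigma$.

*Case 2: the apex satisfies $\|u\|\le\tau$.* The value of $\varphi$ at the apex never decreases, so it is at least the value at each point of Step 2. The convex hull of those points contains the ball of radius $1/(4n^{3/2})=2\tau$ about the origin.

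Put $\lambda=\tau/2\ge4\gamma$ and $q=(u-\lambda u')/(1-\lambda)$. Then $\|q\|\le2\tau$ and $u=\lambda u'+(1-\lambda)q$. This contradicts Lemma A.3, so the case does not occur.

*Case 3: $\|u\|>\tau$, and no point of (3.1) has a larger value than $u$.* Suppose that $v^Tu'>\sigma$. Then $p=u'-u$ satisfies $\|p\|\le2$ and $v^Tp>1/(4n)=2\tau\sqrt n$. Set

$$\mu=\frac{\tau^2\|u\|}{v^Tp},\qquad q=u-\mu p .$$

The component of $q$ along $v$ is $(1-\tau^2)u$. Its orthogonal component has norm at most $2\mu\le\tau\|u\|/\sqrt n$. Therefore $q$ lies in the convex hull of the points (3.1).

Moreover $u=\lambda u'+(1-\lambda)q$ with $\lambda=\mu/(1+\mu)$. Since $\mu\ge\tau^3/2$, we have $\lambda\ge\tau^3/3=4\gamma$. This contradicts Lemma A.3, and so $v^Tu'\le\sigma$.

By Lemma A.2, the inclusion $T\subseteq E$ is preserved and all $J_i$ cuts are performed. The final ellipsoid has volume less than

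$$\Big(\frac{\eta}{4\Delta_i}\Big)^n\operatorname{vol}B(a,2\Delta_i)=\operatorname{vol}T,$$

which is impossible. This proves (ii). ∎

**Proof of Theorem 2.2.** All $x_k$ lie in $\Omega_0$, and $4\Delta_0\le R$, so Theorem 3.1 applies. Let $x_*\in\Omega_0$ be a minimizer. Condition 1, applied to $x_k$, $x_*$, and $t_*$, gives a point $z$ with

$$\|z-x_k\|\le t_*(2R+4\beta R^2)\le\Delta_0,\qquad f(z)-f_*\le(1-t_*)(f(x_k)-f_*).$$

Hence $f(x_{k+1})-f_*\le(1-t_*)(f(x_k)-f_*)+\varepsilon_0$. Since $f(x_0)-f_*\le LR$,

$$f(x_K)-f_*\le\tfrac12\varepsilon LR+\varepsilon_0/t_* .$$

We have $\theta\le4\gamma$, $\theta\le1/(8n)$, and $2^d-d-1\ge2^{d-1}\ge\Lambda$. Consequently

$$\varepsilon_0/t_*\le4LR(1+\beta R)\,\theta^{2^d-d-1}\le\tfrac12LR(1+\beta R)\,n^{-\Lambda}\le\tfrac12\varepsilon LR .$$

Finally, $K=O(n^{10}(1+\beta R)^2\ln(2/\varepsilon))$, $\ln(2/\varepsilon)\le\Lambda\ln n$, and $2^d\le8\Lambda$. The bound on the work follows from Theorem 3.1(iii). ∎

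**Proof of Theorem 4.1.** Put $m=\lfloor n/S\rfloor$ and $N=m^S-1$. We may assume that the method makes exactly $N$ queries. We construct a random function on which every deterministic method succeeds with probability at most $1/2$. Averaging over the random choices of a method then gives the theorem. We work with $R=4$ and $L=16$, and rescale at the end of Part 2.

*Part 1: the coordinates.* Let $M=C_1n^{2S+5}$, where $C_1$ is a sufficiently large absolute constant. Define

$$\ell_1=1,\qquad\delta_s=\frac{\ell_s^2}M,\qquad\ell_{s+1}=\frac{\delta_s}{M^2},\qquad W_S=1,\qquad W_{s-1}=\frac{W_s\delta_s}{6M}\qquad(1\le s\le S).$$

Then $\ell_{s+1}=M^{3-3\cdot2^s}$ and $W_0\ge\prod_{s=1}^S\ell_{s+1}\ge16M^{-6\cdot2^S}$. For $C_0$ large enough, the hypothesis of the theorem implies

$$\varepsilon\le W_0/16.\tag{A.2}$$

Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_S$, each of size at least $m$. Give an index $j\in I_s$ the weight $w_j=W_s$. Let $\pi_s:\mathbb R^n\to\mathbb R^n$ keep the coordinates in $I_1\cup\dots\cup I_s$ and set the others to zero, with $\pi_0=0$.

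For each $s$, consider $n+1$ grids of half-open cubes of side $\ell_s$, called cells. Grid $k$, for $k=0,\dots,n$, is shifted by $k\ell_s/(n+1)$ in every coordinate.

Choose a smooth 1-periodic function $\chi$ with values in $[0,1]$ that vanishes near the integers and equals 1 at distance at least $1/(2n+2)$ from them. We can arrange $|\chi'|\le Cn$ and $|\chi''|\le Cn^2$. For a cell $Q$ of grid $k$, set

$$\chi_Q(u)=\prod_{l=1}^n\chi\Big(\frac{u_l}{\ell_s}-\frac k{n+1}\Big)\quad(u\in Q),\qquad\chi_Q(u)=0\quad(u\notin Q).$$

This function is smooth and has compact support in the interior of $Q$. Call $\{\chi_Q=1\}$ the *core* of $Q$. For a given $u$, each of the $n$ coordinates gives a factor different from 1 for at most one $k$. Hence every $u$ lies in the core of some cell.

For $j\in I_s$ define

$$\psi_j(x)=\delta_s\sum_Q\omega_{j,Q}\,\chi_Q(\pi_{s-1}x),\qquad c_j(x)=x_j-\psi_j(x).$$

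The sum runs over the cells of side $\ell_s$, and the $\omega_{j,Q}$ are independent and uniform on $[0,1]$.

At most $n+1$ terms are nonzero near any point. The functions $\psi_j$ and their first and second partial derivatives are therefore bounded by $Cn^3\delta_s/\ell_s^2=Cn^3/M$. Thus $\psi=(\psi_j)$ and its first two derivatives have norm at most $Cn^5/M$.

Let $\xi$ be a smooth radial cutoff with a fixed profile, equal to 1 for $\|x\|\le4$ and to 0 for $\|x\|\ge5$. Put $\Phi(x)=x-\xi(x)\psi(x)$. For $C_1$ large, $\psi$, $\xi\psi$, and their first two derivatives have norm at most $10^{-3}$. In particular, $\Phi$ is a diffeomorphism of $\mathbb R^n$.

*Part 2: the function.* We use a local smoothing of a maximum, a standard device in lower bounds (cf. [10]). Let $\nu=W_0/2$. For $t\in\mathbb R^{2n+1}$ put $\Theta(t)=\mathbb E\max_k(t_k+Z_k)$, where $Z$ has a fixed smooth density supported in $[-\nu,\nu]^{2n+1}$.

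The function $\Theta$ is smooth, convex, nondecreasing in each argument, and 1-Lipschitz for the maximum norm. It differs from $\max_kt_k$ by at most $\nu$. Near a point $t$, it does not depend on the entries that are more than $2\nu$ below the largest one. Define

$$f(x)=\Theta\big(w_1\Phi_1(x),-w_1\Phi_1(x),\dots,w_n\Phi_n(x),-w_n\Phi_n(x),\ \|x\|^2-9\big).$$

Let $\Psi=\Phi^{-1}$. The Hessian of $\|\Psi\|^2$ is $2\Psi'^T\Psi'+2\sum_l\Psi_l\nabla^2\Psi_l$. It is positive definite, because $\|\Psi'-I\|$ and $\|\Psi''\|$ are at most $2\cdot10^{-3}$ and $\Psi''$ vanishes where $\|\Psi\|>5$. Hence $F=f\circ\Psi$ is convex.

We have $f(0)\le1+\nu$, and $f(x)\ge7-\nu$ for $\|x\|\ge4$. Also, $f$ is 16-Lipschitz on $B(0,8)$, and $f_*\le f(\Psi(0))\le\nu$.

The function $f(4x)/64$, with the coordinates $\Phi(4x)/4$, therefore satisfies (a) and (b). It remains to bound the probability that some query satisfies $f(x)\le f_*+64\varepsilon$.

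*Part 3: what a query reveals.* If $\|x\|\ge4$, the last argument of $\Theta$ exceeds the others by more than $2\nu$. The answer is then independent of $\omega$, and we say that no index is active. If $\|x\|<4$, call $j$ *active* at $x$ when

$$w_j|c_j(x)|\ge\max_lw_l|c_l(x)|-2\nu .$$

We give the method the set of active indices. For each active $j\in I_s$ we also *reveal* the variables $\omega_{j,Q}$ with $\pi_{s-1}x\in Q$. This information determines $f$ near $x$, and hence all its derivatives at $x$.

Say that $x$ *passes block $s$* if $\|x\|<4$ and $|c_j(x)|\le\delta_s/M$ for all $j\in I_s$. We use two consequences of the identity $W_s\delta_s/M=6W_{s-1}$.

- If an index of $I_s$ is active at $x$, then $\max_lw_l|c_l(x)|\le5W_s+2\nu\le6W_s$. Thus $x$ passes blocks $s+1,\dots,S$.
- If $f(x)\le f_*+64\varepsilon$, then by (A.2) every argument of $\Theta$ is at most $64\varepsilon+2\nu\le5W_0$. Thus $x$ passes all blocks.

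*Part 4: unrevealed values cannot be guessed.* For $j\in I_s$, call the pair $(j,Q)$ *bad* if some query $x$ has the following properties: $\|x\|<4$; the point $\pi_{s-1}x$ is in the core of $Q$; no earlier query revealed $\omega_{j,Q}$; and

$$\big|\,|c_j(x)|-\alpha\,\big|\le\delta_s/M\quad\text{for some }\alpha\in\{0\}\cup\{|c_l(x)|:l\in I_s,\ l\ne j\}.\tag{A.3}$$

Fix $(j,Q)$. Consider a modified run in which the index $j$ is left out of the computation of the active set whenever $\pi_{s-1}x\in Q$. If necessary, extend the method arbitrarily to the resulting answers.

The modified run does not depend on $\omega_{j,Q}$. Leaving out an inactive index changes no answer. Hence the two runs make the same queries up to and including the first one that reveals $\omega_{j,Q}$. In particular, one run visits $Q$, in the sense that $\pi_{s-1}x\in Q$ for some query $x$, if and only if the other does.

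Condition on all variables except $\omega_{j,Q}$. This fixes the $N$ queries of the modified run and the numbers $\alpha$ at each of them. At a query with $\pi_{s-1}x$ in the core of $Q$, the value $c_j(x)$ is a constant minus $\delta_s\omega_{j,Q}$. So (A.3) has conditional probability at most $4n/M$. It follows that

$$\Pr[(j,Q)\text{ is bad}]\le\frac{4nN}M\,\Pr[\text{the true run visits }Q].$$

For each $j$, a run visits at most $N(n+1)$ cells. Summing over the countably many pairs, the probability that some pair is bad is at most $4n^2(n+1)N^2/M\le1/2$.

*Part 5: the costs multiply.* Suppose that no pair is bad and that some query passes all blocks. We prove the following statement by induction on $s=1,\dots,S+1$.

$(P_s)$ There are $m^{s-1}$ queries that pass blocks $s,\dots,S$ and whose images under $\pi_{s-1}$ are pairwise more than $N\ell_s$ apart in the maximum norm.

Statement $(P_1)$ is our supposition. Assume $(P_s)$ with $s\le S$. Form a graph on all $N$ queries, joining $x$ and $x'$ when $\|\pi_{s-1}(x-x')\|_\infty\le\ell_s$. Queries whose images lie in a common cell are joined. The queries given by $(P_s)$ lie in distinct components.

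Fix one of these components, let $x$ be its query from $(P_s)$, and let $j\in I_s$. Choose a cell $Q$ whose core contains $\pi_{s-1}x$. Since $x$ passes block $s$, it satisfies (A.3) with $\alpha=0$. As $(j,Q)$ is not bad, an earlier query revealed $\omega_{j,Q}$. Thus $j$ is active at some query of the component. Let $y^j$ be the earliest such query. By Part 3, it passes blocks $s+1,\dots,S$.

Choose a cell $Q'$ whose core contains $\pi_{s-1}y^j$. No query before $y^j$ revealed $\omega_{j,Q'}$, since it would belong to the same component and have $j$ active. Hence (A.3) fails at $y^j$. Because $j$ is active there and $2\nu<W_s\delta_s/M$, we obtain

$$|c_j(y^j)|-|c_l(y^j)|>\delta_s/M\qquad(l\in I_s,\ l\ne j).$$

The same inequality holds at $y^l$ with $j$ and $l$ exchanged. The function $|c_j|-|c_l|$ is 4-Lipschitz and depends only on $\pi_sx$. Therefore

$$\|\pi_s(y^j-y^l)\|_\infty>\frac{\delta_s}{2M\sqrt n}\ge N\ell_{s+1}.$$

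Queries in different components have images more than $\ell_s\ge N\ell_{s+1}$ apart. Each of the $m^{s-1}$ components thus contributes at least $m$ suitable queries, which proves $(P_{s+1})$.

Statement $(P_{S+1})$ requires $m^S>N$ distinct queries, a contradiction. The method can therefore succeed only if some pair is bad, and by Part 4 this has probability at most $1/2$. ∎
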